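\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\To}{\rightrightarrows}
\newcommand{\menge}[2]{\big\{#1 \mid #2\big\}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\conv}{conv}
\newcommand{\cconv}[1]{\overline{\conv\left[#1\right]}^{\,\mathrm{w*}}}
\newcommand{\NA}{N_{\overline{\dom A}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily A short proof of the structure theorem for maximally
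monotone operators whose domains have interior points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $A$ be a maximally monotone operator on a real Banach space whose domain
has nonempty interior, and let $S$ be a dense subset of that interior. Borwein
and Yao proved that $Ax$ is the sum of the normal cone to $\overline{\dom A}$
at $x$ and the weak$^*$ closed convex hull of the limiting values of $A$ at
$x$ along $S$. We give a short proof, based on one inequality and one sandwich
argument. It produces the two summands directly, so that no tangent cones are
needed and the sum never has to be shown to be closed. The same inequality
gives a brief proof of property~(Q) for these operators.
\end{abstract}

\section{Introduction}

In all that follows, $X$ is a real Banach space, $X^*$ is its dual, and
$\scal{x}{x^*}$ is the value of $x^*\in X^*$ at $x\in X$. We write
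$B_\delta(x)$ for the closed ball with centre $x$ and radius $\delta$.

An operator $A\colon X\To X^*$ has \emph{graph}
$\gra A:=\menge{(x,x^*)}{x^*\in Ax}$ and \emph{domain}
$\dom A:=\menge{x}{Ax\neq\varnothing}$. It is \emph{monotone} if
$\scal{a-b}{a^*-b^*}\geq0$ for all $(a,a^*),(b,b^*)\in\gra A$, and
\emph{maximally monotone} if, in addition, no monotone operator has a strictly
larger graph. In the latter case
\begin{equation}\label{e:max}
Ax=\menge{x^*\in X^*}{\scal{x-b}{x^*-b^*}\geq0,\ \forall (b,b^*)\in\gra A},
\quad\forall x\in X.
\end{equation}

For $C\subseteq X$, the symbols $\inte C$ and $\overline C$ refer to the norm
topology. The \emph{normal cone} $N_C(x)$ is
$\menge{x^*\in X^*}{\scal{c-x}{x^*}\leq0,\ \forall c\in C}$ when $x\in C$, and
is empty otherwise. A set $F\subseteq X^*$ has weak$^*$ closed convex hull
$\cconv{F}$ and \emph{support function}
$\sigma_F(h):=\sup_{x^*\in F}\scal{h}{x^*}$, where $h\in X$ and
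$\sup\varnothing=-\infty$.

Two further definitions come from \cite{BY}. For $S\subseteq\dom A$, the
operator $A_S$ is given by
\begin{equation}\label{e:AS}
\gra A_S:=\overline{\gra A\cap(S\times X^*)}^{\,\|\cdot\|\times\mathrm{w*}},
\end{equation}
the closure being taken in the norm $\times$ weak$^*$ topology. The
\emph{recession cone} $\rec A(x)$ consists of the weak$^*$ limits of the
sequences $(t_na_n^*)$ for which $t_n\to0^+$, $(a_n,a_n^*)\in\gra A$ and
$a_n\to x$ in norm. (In \cite[(48)]{BY}, $t_na_n$ is a misprint for
$t_na_n^*$.)

Our subject is the main theorem of Borwein and Yao \cite[Theorem~4.7]{BY}: if
$A$ is maximally monotone, $\inte\dom A\neq\varnothing$, and $S$ is a dense
subset of $\inte\dom A$, then
\begin{equation}\label{e:main}
Ax=\NA(x)+\cconv{A_S(x)}=\rec A(x)+\cconv{A_S(x)},\quad\forall x\in X.
\end{equation}
The prototype is Rockafellar's formula for convex subdifferentials in
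Euclidean space \cite[Theorem~25.6]{RockCA}; see \cite{BBC} for related results
on convex functions in Banach space. The proof in \cite{BY} compares support
functions on the tangent cone to identify $Ax$ with the weak$^*$ closure of a
sum. It then removes the closure by a separate argument with unbounded nets.
Nguyen and Khanh \cite[Corollary~4.1]{NK} follow the same plan for selections
in reflexive spaces. The formulas of \cite{TNH} allow the domain to have empty
interior, but they restrict the space and the operator, and use all nearby
points rather than a prescribed dense set. We know of no earlier proof of
\eqref{e:main} in full generality other than that of \cite{BY}.

We fix $x^*\in Ax$ and place a linear functional between $x^*$ and
$\sigma_{A_S(x)}$ on the open convex set $\inte\dom A-x$. This functional is
the summand in $\cconv{A_S(x)}$, and what is left of $x^*$ is a normal. We rely
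only on the three classical facts listed in Section~\ref{s:aux}, all of which
are also used in \cite{BY}.

Section~\ref{s:bound} contains the one inequality that we need. Formula
\eqref{e:main} is proved in Section~\ref{s:main} (Theorem~\ref{t:main}), where
we also compare the two proofs. In Section~\ref{s:app} the method is applied to
the second structure theorem of \cite{BY} and to selections.

\section{Preliminary results}\label{s:aux}

The first two facts are from linear functional analysis.

\begin{fact}[Banach--Alaoglu]\label{f:BA}
\emph{(See \cite[Theorem~3.15]{Rudin}.)}
Closed balls in $X^*$ are weak$^*$ compact. In particular, every bounded
sequence in $X^*$ has a weak$^*$ cluster point.
\end{fact}

\begin{fact}[Separation]\label{f:HB}
\emph{(See \cite[Theorem~3.4]{Rudin}, applied to the weak$^*$ topology for
(ii).)}
\begin{enumerate}
\item[\rm(i)] If $E$ and $G$ are disjoint nonempty convex subsets of a real
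normed space and $G$ is open, then some continuous linear functional $\Lambda$
satisfies $\sup\Lambda(E)<\Lambda(g)$ for every $g\in G$.
\item[\rm(ii)] If $F\subseteq X^*$, $y^*\in X^*$ and $y^*\leq\sigma_F$ on $X$,
then $y^*\in\cconv{F}$.
\end{enumerate}
\end{fact}

The third is the only result about monotone operators that we assume.

\begin{fact}[Rockafellar]\label{f:R}
\emph{(See \cite[Theorem~1]{Rock69}.)}
Let $A\colon X\To X^*$ be maximally monotone with
$U:=\inte\dom A\neq\varnothing$. Then $U$ is convex,
$\overline U=\overline{\dom A}$, and each point of $U$ has a neighbourhood
whose image under $A$ is bounded.
\end{fact}

\section{A local boundedness estimate}\label{s:bound}

Testing monotonicity against a ball inside the domain is a standard device;
see \cite[Fact~3.1]{BY}, taken from \cite{Yao}, and the proof of
\cite[Proposition~10]{Voisei}. In the variant below, the ball moves with the
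point being tested, so that this point drops out of the estimate.

\begin{lemma}[Basic estimate]\label{l:est}
Let $A\colon X\To X^*$ be maximally monotone, and let $x,v\in X$ satisfy
$x+v\in\inte\dom A$. Then there are $\delta,M>0$ such that
\begin{equation}\label{e:est}
\scal{v}{a^*}+\delta\|a^*\|\leq M,\quad\forall a\in B_\delta(x),\
\forall a^*\in Aa.
\end{equation}
\end{lemma}

\begin{proof}
By Fact~\ref{f:R}, choose $\delta,K>0$ so that
$B_{2\delta}(x+v)\subseteq\dom A$ and $A$ is bounded in norm by $K$ on this
ball. Let $a\in B_\delta(x)$, $a^*\in Aa$ and $\|h\|\leq\delta$. Then $a+v+h$
lies in the ball, and for $b^*\in A(a+v+h)$ monotonicity gives
\[
\scal{v+h}{a^*}\leq\scal{v+h}{b^*}\leq(\|v\|+\delta)K=:M.
\]
Take the supremum over $h$.
\end{proof}

Part (i) of the next result is due to Voisei \cite{Voisei} (see also
\cite[Corollary~3.4]{BY}), and part (ii) is from \cite[Proposition~4.6]{BY}.

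\begin{corollary}[Closed graph and recession cone]\label{c:closed}
Let $A\colon X\To X^*$ be maximally monotone with
$\inte\dom A\neq\varnothing$. Then
\begin{enumerate}
\item[\rm(i)] $\gra A$ is norm $\times$ weak$^*$ closed;
\item[\rm(ii)] $\rec A(x)=\NA(x)$ for every $x\in\dom A$.
\end{enumerate}
\end{corollary}

\begin{proof}
Given $x\in X$, fix $v\in\inte\dom A-x$ and $\delta,M$ as in
Lemma~\ref{l:est}. Let $(b,b^*)\in\gra A$ be arbitrary.

(i): Let a net $(a_\alpha,a_\alpha^*)$ in $\gra A$ converge to $(x,x^*)$. Since
$\scal{v}{a_\alpha^*}$ converges, \eqref{e:est} bounds $\|a_\alpha^*\|$ on a
tail of the net. We may therefore pass to the limit in
$\scal{a_\alpha-b}{a_\alpha^*-b^*}\geq0$, and \eqref{e:max} gives $x^*\in Ax$.

(ii): Let $u^*\in\rec A(x)$ be the weak$^*$ limit of $(t_na_n^*)$, as in the
definition. Multiplying \eqref{e:est} by $t_n$ shows that $(t_na_n^*)$ is
bounded. The limit of $\scal{a_n-b}{t_na_n^*-t_nb^*}\geq0$ is thus
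$\scal{x-b}{u^*}\geq0$, and so $u^*\in\NA(x)$. Conversely, let $u^*\in\NA(x)$
and $x^*\in Ax$. Then $a_n^*:=x^*+nu^*\in Ax$ by \eqref{e:max}, and the choice
$a_n:=x$, $t_n:=1/n$ shows that $u^*\in\rec A(x)$.
\end{proof}

\section{The structure theorem}\label{s:main}

We need a special case of the classical sandwich theorem of convex analysis
(compare \cite[Chapter~4]{BorVan}), and we include the usual proof. The set $F$
may be unbounded.

\begin{lemma}[Sandwich]\label{l:sand}
Let $V\subseteq X$ be nonempty, open and convex, and let $F\subseteq X^*$
satisfy $0\leq\sigma_F<+\infty$ on $V$. Then some $y^*\in\cconv{F}$ is
nonnegative on $V$.
\end{lemma}

\begin{proof}
The convex cone $E:=\menge{(h,r)\in X\times\RR}{\sigma_F(h)\leq r}$ does not
meet the open convex set $V\times\left]-\infty,0\right[$. A linear functional
that is bounded above on $E$ has supremum $0$ there, so Fact~\ref{f:HB}(i)
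provides $y^*\in X^*$ and $\lambda\in\RR$ with
\[
\scal{h}{y^*}-\lambda r\leq0<\scal{v}{y^*}+\lambda t,
\quad\forall (h,r)\in E,\ \forall v\in V,\ \forall t>0.
\]
Taking $h=v$, $r=\sigma_F(v)$ and $t=1$ gives $\lambda>0$, and we rescale so
that $\lambda=1$. The left inequality now says that $y^*\leq\sigma_F$ on $X$,
whence $y^*\in\cconv{F}$ by Fact~\ref{f:HB}(ii). Letting $t\to0^+$ in the right
one gives $y^*\geq0$ on $V$.
\end{proof}

We can now prove the theorem of Borwein and Yao. As in
\cite[Proposition~4.2]{BY}, we approach $x$ from a direction that points into
the interior of the domain.

\begin{theorem}[Reconstruction from a dense set]\label{t:main}
Let $A\colon X\To X^*$ be maximally monotone with
$\inte\dom A\neq\varnothing$, and let $S$ be a dense subset of $\inte\dom A$.
Then
\[
Ax=\NA(x)+\cconv{A_S(x)}=\rec A(x)+\cconv{A_S(x)},\quad\forall x\in X.
\]
\end{theorem}

\begin{proof}
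By Corollary~\ref{c:closed}(i), $\gra A_S\subseteq\gra A$. In particular, all
three sets are empty if $x\notin\dom A$. Let $x\in\dom A$. The second equality
follows from Corollary~\ref{c:closed}(ii). By \eqref{e:max}, $Ax$ is convex,
weak$^*$ closed and stable under addition of elements of $\NA(x)$, so it
contains $\NA(x)+\cconv{A_S(x)}$. It remains to decompose a given $x^*\in Ax$.
Put $U:=\inte\dom A$.

\emph{Step 1: $A_S(u)\neq\varnothing$ for every $u\in U$.}
Take $s_n\in S$ with $s_n\to u$, and $s_n^*\in As_n$. The sequence $(s_n^*)$ is
bounded by Fact~\ref{f:R}. By Fact~\ref{f:BA} it has a weak$^*$ cluster point,
and this lies in $A_S(u)$.

\emph{Step 2: we have}
\begin{equation}\label{e:dir}
\scal{v}{x^*}\leq\sigma_{A_S(x)}(v)<+\infty,\quad\forall v\in U-x.
\end{equation}
Fix $v\in U-x$ and take $\delta,M$ from Lemma~\ref{l:est}. Since $U$ is open
and convex and $x\in\overline U$, we have $x+v/n\in U$ for every integer
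$n\geq1$. By Step~1, pick $a_n^*\in A_S(x+v/n)$. Monotonicity of $A$ and
\eqref{e:est} give
\[
\scal{v}{x^*}\leq\scal{v}{a_n^*}\leq M-\delta\|a_n^*\|
\quad\text{whenever } n\geq\|v\|/\delta.
\]
Hence $(a_n^*)$ is bounded and has a weak$^*$ cluster point $a^*$, which
satisfies $\scal{v}{x^*}\leq\scal{v}{a^*}$. As $\gra A_S$ is closed by its
definition \eqref{e:AS}, $a^*\in A_S(x)$. Finally,
$\sigma_{A_S(x)}(v)\leq M$ by \eqref{e:est} with $a=x$.

\emph{Step 3: the decomposition.}
By \eqref{e:dir}, Lemma~\ref{l:sand} applies to $V:=U-x$ and $F:=A_S(x)-x^*$.
It yields $y^*$ such that $x^*+y^*\in\cconv{A_S(x)}$ and
$\scal{u-x}{y^*}\geq0$ for all $u\in U$. The inequality extends to
$u\in\overline U=\overline{\dom A}$, that is, $-y^*\in\NA(x)$. Therefore
\[
x^*=-y^*+(x^*+y^*)\in\NA(x)+\cconv{A_S(x)}.\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the original proof]
The savings over \cite{BY} occur in three places.
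\begin{enumerate}
\item[(i)] Separating $x^*$ from a sum in $X^*$ can only place $x^*$ in the
closure of that sum. Most of the proof of \cite[Theorem~4.7]{BY} is spent on
removing this closure. Step~3 separates in $X\times\RR$ instead, where the
separating functional is itself a summand up to sign. The closure never
appears, and neither does the tangent cone analysis of
\cite[Fact~2.6 and Proposition~4.1]{BY}.
\item[(ii)] Step~1 deals with density once, and Step~2 then works with $A_S$ on
a single segment. This avoids the uniform bound on a cone in
\cite[Lemma~3.2]{BY}, and the perturbed directions and maximizing sequence in
\cite[Proposition~4.2]{BY}.
\item[(iii)] The eventual boundedness of convergent nets is read off from
\eqref{e:est}. In \cite[Theorem~3.3]{BY} it is proved by contradiction, using
normalized subnets.
\end{enumerate}
\end{remark}

\section{Further applications}\label{s:app}

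Nothing in this section is needed for Theorem~\ref{t:main}. Following
\cite{BY}, for $S\subseteq\dom A$ put
\[
\widehat A(x):=\bigcap_{\varepsilon>0}\cconv{A(B_\varepsilon(x))},\qquad
\widehat{A_S}(x):=\bigcap_{\varepsilon>0}\cconv{A(S\cap B_\varepsilon(x))}.
\]
The operator $A$ has Cesari's \emph{property (Q)} if
$\bigcap_\alpha\cconv{\bigcup_{\beta\succeq\alpha}Ax_\beta}\subseteq Ax$ for
every norm convergent net $x_\alpha\to x$. The next result is
\cite[Theorem~4.12]{BY}; its assertion about property (Q) is due to Voisei
\cite{Voisei}. The proof rests on the fact that \eqref{e:est} bounds $\|a^*\|$
by a weak$^*$ continuous affine function of $a^*$.

\begin{theorem}[Property (Q) and the second reconstruction]\label{t:Q}
Let $A\colon X\To X^*$ be maximally monotone with
$\inte\dom A\neq\varnothing$. Then $\widehat A=A$, and $A$ has property (Q).
If $S$ is a dense subset of $\inte\dom A$, then
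\[
Ax=\rec A(x)+\widehat{A_S}(x),\quad\forall x\in X.
\]
\end{theorem}

\begin{proof}
Clearly $Ax\subseteq\widehat A(x)$. Let $x^*\in\widehat A(x)$ and
$(b,b^*)\in\gra A$. Fix $v\in\inte\dom A-x$ and $\delta,M$ as in
Lemma~\ref{l:est}. For $0<\varepsilon\leq\delta$, $a\in B_\varepsilon(x)$ and
$a^*\in Aa$, monotonicity and \eqref{e:est} give
\[
\scal{x-b}{a^*-b^*}\geq\scal{x-a}{a^*-b^*}
\geq-\varepsilon\Big(\frac{M-\scal{v}{a^*}}{\delta}+\|b^*\|\Big).
\]
The two outer terms are affine and weak$^*$ continuous in $a^*$, and do not
involve $a$. The inequality between them therefore holds throughout
$\cconv{A(B_\varepsilon(x))}$, and in particular at $x^*$. Letting
$\varepsilon\to0^+$ gives $\scal{x-b}{x^*-b^*}\geq0$, so $x^*\in Ax$ by
\eqref{e:max}. Property (Q) follows, since a net converging to $x$ has a tail
in each $B_\varepsilon(x)$.

For the last formula, the definitions give
$\cconv{A_S(x)}\subseteq\widehat{A_S}(x)\subseteq\widehat A(x)=Ax$. Add
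$\rec A(x)$ to each set. The first sum equals $Ax$ by Theorem~\ref{t:main}, and
the last lies in $Ax$ by Corollary~\ref{c:closed}(ii) and \eqref{e:max}.
\end{proof}

Finally, one value of $A$ at each point of a dense set suffices, and nets may
be replaced by bounded sequences. For reflexive spaces this is due to Nguyen
and Khanh \cite[Corollary~4.1]{NK}; compare also \cite[Remark~4.8]{BY}. Here we
do perturb the direction, as those authors do.

\begin{proposition}[Reconstruction from a selection]\label{p:sel}
Let $A\colon X\To X^*$ be maximally monotone with
$\inte\dom A\neq\varnothing$. Let $D$ be a dense subset of $\dom A$, and let
$\tau(s)\in As$ for each $s\in D$. Denote by $L(x)$ the set of weak$^*$ cluster
points of the bounded sequences $(\tau(s_n))$ with $s_n\in D$ and $s_n\to x$.
Then
\[
Ax=\NA(x)+\cconv{L(x)},\quad\forall x\in X.
\]
If the closed unit ball of $X^*$ is weak$^*$ sequentially compact, the same
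holds with limits in place of cluster points.
\end{proposition}

\begin{proof}
By Corollary~\ref{c:closed}(i), $L(x)\subseteq Ax$. As in the proof of
Theorem~\ref{t:main}, it suffices to check \eqref{e:dir} for $x^*\in Ax$, with
$L(x)$ in place of $A_S(x)$. Take $v,\delta,M$ as in Step~2, so that
$\sigma_{L(x)}(v)\leq M$. Since $x+v/n\in\dom A$, there are $v_n$ with
$\|v_n-v\|\leq\delta/(2n)$ and $s_n:=x+v_n/n\in D$. For large $n$,
\[
\scal{v_n}{x^*}\leq\scal{v_n}{\tau(s_n)}
\leq\scal{v}{\tau(s_n)}+\frac{\delta}{2n}\|\tau(s_n)\|
\leq M-\frac{\delta}{2}\|\tau(s_n)\|.
\]
Thus $(\tau(s_n))$ is bounded and has a weak$^*$ cluster point $a^*\in L(x)$,
and $\scal{v}{x^*}\leq\scal{v}{a^*}$. Under sequential compactness, take $a^*$
to be the limit of a subsequence.
\end{proof}

\end{document}
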